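\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOmega}{\widetilde{\Omega}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\DeclareMathOperator{\Span}{Span}

\title{Mastermind with $\ell_p$ Distances for Every Noninteger $p$:\\
Trading Precision for Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Mastermind with $\ell_p$ distances, a hidden vector $\bfy\in\{-k,\dots,k\}^n$ must be found from its distances to chosen points of the same grid. Fern\'andez, Woodruff and Yasuda solved this game with $O(\min\{n,n\log k/\log n\})$ queries for every real $p\ge1$, and proved a matching lower bound for integer $p$.

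We show that their lower bound fails at every noninteger exponent. For each fixed noninteger $p>0$, there are $\tO(n^{1/3}+n/k^{2/3})$ nonadaptive queries that determine every $\bfy$, where tildes hide powers of $\log(2nk)$. A randomized nonadaptive algorithm with access to the digits of $p$ recovers $\bfy$ in polynomial time from $\tO(n^{1/2}+n/k^{2/3})$ queries. For $k=n$, the query complexity is thus $\Theta(n)$ at the integers and $\tO(n^{1/3})$ everywhere between them.

Both algorithms work at finite precision, and are nearly optimal for the precision they use. If answers carry adversarial relative error $2^{-b}$, where $C_p\log(2nk)\le b\le\min\{n,k\}^{2/3}$, we prove that the query complexity is $\tTheta(n/b)$. We do not determine it for larger $b$. As a consequence, for every noninteger $p>0$, some $\tOmega(K^{2/3})$ of the numbers $1^p,\dots,K^p$ have all their subset sums distinct.
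\end{abstract}

\section{Introduction}
In the game of \emph{Mastermind}, a codemaker hides a string and a codebreaker tries to find it. The codebreaker submits strings of the same length and is told how close each one is. When closeness is measured by Hamming distance, the game generalizes coin weighing \cite{ER63,Bsh09}, and work beginning with Chv\'atal \cite{Chv83} has determined its query complexity up to constant factors \cite{MS,Mar22}. The game has also been studied for graph distances \cite{JP19}, and for distances such as edit distance that are not sums over coordinates \cite{HLWZZ23}.

Fern\'andez, Woodruff and Yasuda \cite{FWY19} studied the game for $\ell_p$ distances. Here the hidden vector $\bfy$ and the queries $\bfx$ lie in $\{-k,\dots,k\}^n$, and the answer to $\bfx$ is $\|\bfx-\bfy\|_p$. The exponent $p$ is fixed, while $n$ and $k$ grow. They settled the query complexity when $p$ is an integer or $\infty$. This paper concerns all the remaining exponents.

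\subsection{Previous work}
The algorithm of \cite{FWY19} is nonadaptive, runs in polynomial time, and makes $O(\min\{n,n\log k/\log n\})$ queries for every real $p\ge1$. It extends the detecting matrices of Bshouty \cite{Bsh09}, and it is the best published bound that we know of for noninteger $p$. For integer $p$, the value $\|\bfx-\bfy\|_p^p$ is an integer with $O(\log(2nk))$ bits, and counting gives a matching lower bound \cite{FWY19}. For integer $p$ and fixed $k$, see also Jiang and Polyanskii \cite{JP19}. The model with $(1\pm\eps)$-approximate answers is from \cite{FWY19} as well. The hardness statement given there imposes no restriction at the small values of $\eps$ that we consider.

For noninteger $p$ an answer has infinitely many digits, and one might try to exploit them through linear independence of the numbers $j^p$ over $\mathbb Q$. That approach has two limitations. First, independence is not known for all $p$. Besicovitch \cite{Bes40} proved it for squarefree $j$ and noninteger rational $p$. For an arbitrary irrational $p$, independence of a large part of these powers is conjectural \cite{Gab21}, and some irrational exponents do admit relations \cite{Har25}. Harrison \cite{Har25} bounds the number of relations for every irrational $p$, but for a fixed number of summands. Second, independence alone does not say how many digits must be read. Even for sums of square roots, the general separation bounds are doubly exponentially small (see the discussion in \cite{Iye25}).

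\subsection{Our contributions}
We say that answers have \emph{precision $b$} if their relative error is at most $2^{-b}$. Our main result (Corollary \ref{cor:tradeoff}) is that, for \emph{every} fixed noninteger $p>0$, the query complexity at precision $b$ is
\[
 \tTheta(n/b)\qquad\text{whenever}\qquad C_p\log(2nk)\le b\le\min\{n,k\}^{2/3}.
\]
In this range, then, the codebreaker can use all the digits of the answers, up to logarithmic factors. For integer $p$, digits beyond the first $O(\log(2nk))$ are of no use.

The upper bound is achieved by one list of queries that works for all $\bfy$ (Theorem \ref{thm:random}). The lower bound holds for adaptive randomized algorithms (Theorem \ref{thm:lb}). When in addition $b\le n^{1/2}$, we achieve the upper bound with a randomized nonadaptive algorithm that runs in time polynomial in $n$ and $\log k$, given the digits of $p$ (Theorem \ref{thm:efficient}).

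With exact answers, these results give $\tO(n^{1/3}+n/k^{2/3})$ queries, or $\tO(n^{1/2}+n/k^{2/3})$ in polynomial time. Hence, when $k$ and $n$ are polynomially related, the bound of \cite{FWY19} for finite $p$ is tight if and only if $p$ is an integer (Corollary \ref{cor:dichotomy}). Our lower bound for exact answers is only $\tOmega(n/k)$, so a gap remains in that setting. Section \ref{sec:lb} relates it to a question about subset sums.

\paragraph{Techniques.}
We use no arithmetic property of $p$ other than $p\notin\mathbb Z$. Query the points $\bfz+j\bfw$ for $j=0,\dots,D$, and put $v_i=y_i-z_i$. If $|v_i|>D|w_i|$, then coordinate $i$ contributes $|v_i|^p(1-jw_i/v_i)^p$. No coefficient of this binomial series vanishes, so the answers approximately determine $\Omega(D)$ weighted moments of the points $w_i/v_i$. A Chebyshev polynomial of degree $D$ can single out the outermost of about $D^2$ evenly spread points. We identify that point, subtract its contribution, and repeat. In this way $\tO(D)$ queries recover about $D^2$ coordinates.

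If all the slopes $w_i$ are equal, the points have only $O(k)$ possible positions, which limits $D$ to about $\sqrt k$. We therefore give the coordinates different slopes. Slopes of order $k/D$ keep the line inside the grid and produce about $k^2/D$ fractions. Setting $D^2=k^2/D$ gives $D=k^{2/3}$.

Several ingredients are borrowed. Isolating an extreme point by a polynomial of square-root degree is the method of Borwein, Erd\'elyi and K\'os \cite{BEK99}, and was applied to sequence reconstruction by Krasikov and Roditty \cite{KR97}. Hashing with medians comes from streaming algorithms \cite{CCF04,CM05}. The pattern of filtering, locating and subtracting appears in sparse transforms \cite{HIKP12,GGRRW19}. The union bound over random queries goes back to \cite{ER63,Chv83}. Cancelling initial terms of the binomial series has been used to make signed sums of noninteger powers small \cite{TW25}.

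\section{Preliminaries}
\subsection{Notation}
Unless stated otherwise, $p>0$ is a fixed noninteger, and constants may depend on it. We never use the triangle inequality, so $p<1$ is allowed. We write $\log$ for $\log_2$, and
\[
 [m]=\{1,\dots,m\},\qquad G=\{-k,\dots,k\},\qquad
 f_{\bfy}(\bfx)=\|\bfx-\bfy\|_p^p=\sum_{i=1}^n|x_i-y_i|^p .
\]
Put
\[
 \Lambda=\lceil C_0\log(2nk)\rceil,
\]
where $C_0=C_0(p)$ is sufficiently large. We use without comment that $\Lambda$ exceeds any given constant multiple of $\log(2nk)$. The symbols $\tO,\tOmega,\tTheta$ hide factors $\Lambda^{O(1)}$, which we have not tried to optimize. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients, so that $\|PQ\|\le\|P\|\|Q\|$.

\begin{dfn}[Precision]
Let $b\ge1$. An answer of \emph{precision $b$} to a query $\bfx\in G^n$ is any number $q$, chosen by an adversary, with $\bigl|q-\|\bfx-\bfy\|_p\bigr|\le2^{-b}\|\bfx-\bfy\|_p$.
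\end{dfn}

Since $f_\bfy(\bfx)\le n(2k)^p$, such an answer satisfies
\begin{equation}\label{eq:precision}
 |q^p-f_\bfy(\bfx)|\le2^{\Lambda-b}.
\end{equation}
Running times count bit operations, with access to the binary digits of $p$ and of the answers.

\subsection{Standard tools}
\paragraph{Chebyshev polynomials.}
The Chebyshev polynomial $T_d$ has degree $d$ and is even when $d$ is even. It satisfies $|T_d|\le1$ on $[-1,1]$ and is increasing on $[1,\infty)$ for $d\ge1$. Moreover,
\begin{equation}\label{eq:cheb}
 \|T_d\|\le3^d,\qquad
 T_d(1+\gamma)\ge\tfrac12(1+\sqrt\gamma)^d\ge2^{d\sqrt\gamma-1}\quad(0\le\gamma\le1).
\end{equation}

\paragraph{Chernoff bounds.}
If $X$ is a sum of independent indicator variables and has mean $\mu$, then $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\mu$, and $\Pr(X\le\mu/2)\le e^{-\mu/8}$.

\paragraph{Primes in short intervals.}
By a theorem of Ingham \cite{Ing37}, if $x$ is sufficiently large and $x^{2/3}\le h\le x$, then $[x,x+h]$ contains at least $h/(2\ln x)$ primes.

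\section{Algorithms}
We first explain how queries on a line evaluate polynomials. We use this in Section \ref{sec:efficient} to build the polynomial time algorithm, and in Section \ref{sec:random} to analyze uniformly random queries.

\subsection{Queries along a line}
Lines parallel to the axes give the following observation from \cite{FWY19}. It will cover the cases in which $b$ is polylogarithmic.

\begin{lem}[One coordinate at a time]\label{lem:trivial}
The vector $\bfy$ can be recovered in time polynomial in $n$ and $\log k$ from $2n$ nonadaptive queries of precision $3\Lambda$.
\end{lem}
\begin{proof}
We have $f_\bfy(-k\mathbf e_i)-f_\bfy(k\mathbf e_i)=(k+y_i)^p-(k-y_i)^p$. This increases with $y_i$ in steps of at least $\min\{1,p(2k)^{p-1}\}\ge2^{-\Lambda}$. By \eqref{eq:precision}, binary search finds $y_i$.
\end{proof}

The next lemma is where integer and noninteger exponents differ.

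\begin{lem}[Evaluating a polynomial]\label{lem:poly}
Let $D\ge1$ be an integer, let $J=\Lambda D$, and let $P$ be a real polynomial of degree at most $D/2$. There are reals $\lambda_0,\dots,\lambda_D$ with $\sum_j\lambda_j=P(0)$ and $\sum_j|\lambda_j|\le2^J\|P\|$ such that
\begin{equation}\label{eq:poly}
 \Bigl|\sum_{j=0}^D\lambda_j|v-jw|^p-|v|^pP(Jw/v)\Bigr|\le2^{-D}\|P\|\,|v|^p
 \qquad\text{whenever }0<Jw\le|v|.
\end{equation}
\end{lem}
\begin{proof}
The ratio of $|\binom p{m+1}|$ to $|\binom pm|$ is $|p-m|/(m+1)$. It is less than $1$ for $m>p$, and it is bounded away from zero because $p\notin\mathbb Z$. So there is $A=A(p)\ge1$ with $A^{-m}\le|\binom pm|\le A$ for all $m\ge0$.

Consider the Lagrange polynomials for the nodes $0,1/D,\dots,1$,
\[
 \ell_j(t)=\prod_{0\le i\le D,\ i\ne j}\frac{Dt-i}{j-i}=\sum_m\ell_{j,m}t^m .
\]
They satisfy
\[
 \sum_j\|\ell_j\|\le\sum_j\frac{(2D)^D}{j!\,(D-j)!}=\frac{(4D)^D}{D!}\le11^D .
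\]
For $0\le m,r\le D$, the sum $\sum_j\ell_{j,m}(j/D)^r$ is $1$ if $r=m$ and $0$ otherwise. For $|u|\le1$, the binomial series therefore gives
\[
 \sum_j\ell_{j,m}(1-ju/J)^p=\binom pm(-u/\Lambda)^m+R_m(u),\qquad
 |R_m(u)|\le11^DA\sum_{r>D}\Lambda^{-r}\le A(11/\Lambda)^D,
\]
with $R_m(0)=0$. Write $P(u)=\sum_mP_mu^m$ and set
\[
 \lambda_j=\sum_mP_m\,\ell_{j,m}\,(-\Lambda)^m\Big/\binom pm .
\]
Then $\sum_j\lambda_j=P(0)$ and $\sum_j|\lambda_j|\le11^D(A\Lambda)^{D/2}\|P\|\le2^J\|P\|$. Also
\[
 \Bigl|\sum_j\lambda_j(1-ju/J)^p-P(u)\Bigr|
 \le(A\Lambda)^{D/2}A(11/\Lambda)^D\|P\|\le2^{-D}\|P\| .
\]
Take $u=Jw/v$ and multiply by $|v|^p$.
\end{proof}

\subsection{A polynomial time algorithm}\label{sec:efficient}

\begin{thm}[Efficient recovery]\label{thm:efficient}
Let $p>0$ be a noninteger and let $3\Lambda\le b\le\min\{n^{1/2},k^{2/3}\}$. There is a randomized nonadaptive algorithm that makes $\tO(n/b)$ queries of precision $b$ and runs in time polynomial in $n$ and $\log k$. For each $\bfy\in G^n$, it outputs $\bfy$ with probability at least $1-1/(3n)$.
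\end{thm}

All queries lie on lines through one random point $\bfz$, and we write $v_i=y_i-z_i$. Lemma \ref{lem:poly} says nothing about coordinates with small $|v_i|$. We therefore recover the coordinates roughly in order of increasing $|v_i|$, and use longer lines as we go.

We need three lemmas. The first turns sums over coordinates into estimates for single coordinates, by the median method of \cite{CCF04,CM05}.

\begin{dfn}[Probe]
Let $\bfw\in\mathbb Z^n$, let $I\subset\mathbb Z$ be finite, and let $h\ge1$ be an integer. A \emph{$(\bfw,I,h)$-probe} chooses $\Lambda$ independent uniformly random maps $[n]\to[16h]$. For each fiber $S$ of each map and each $j\in I$, it queries $\bfz+j\bfw_S$. Here $\bfw_S$ agrees with $\bfw$ on $S$ and is zero elsewhere. A probe makes at most $16h\Lambda|I|$ queries.
\end{dfn}

\begin{lem}[Reading a probe]\label{lem:probe}
Fix $\bfy,\bfz,\bfw$, a set $U\subseteq[n]$, a number $\delta>0$, and reals $(\lambda_j)_{j\in I}$ with $\sum_j\lambda_j=0$ and $2^{\Lambda-b}\sum_j|\lambda_j|\le\delta$. Put $\phi_i=\sum_j\lambda_j|v_i-jw_i|^p$. Suppose that $|\phi_i|\le\delta$ for all but at most $h$ indices $i\in U$.

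Given $U$, the values $v_i$ for $i\notin U$, and answers of precision $b$ to a $(\bfw,I,h)$-probe, we can estimate every $\phi_i$ with $i\in U$ to within $(n+1)\delta$. This holds outside an event of probability at most $n2^{-\Lambda}$ that depends only on the random maps.
\end{lem}
\begin{proof}
Since the $\lambda_j$ sum to zero, $\sum_j\lambda_jf_\bfy(\bfz+j\bfw_S)=\sum_{i\in S}\phi_i$. We subtract the known terms and obtain $\sum_{i\in S\cap U}\phi_i$ to within $2\delta$, allowing $\delta$ for the answers and $\delta$ for rounding.

Estimate $\phi_i$ by the median of these sums over the $\Lambda$ fibers that contain $i$. Such a sum is within $(n+1)\delta$ of $\phi_i$ unless its fiber contains an exceptional index other than $i$. For each map this has probability at most $1/16$. It happens for at least half of the maps with probability at most $2^\Lambda16^{-\Lambda/2}=2^{-\Lambda}$.
\end{proof}

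The second lemma lets us find the coordinates closest to $\bfz$.

\begin{lem}[Local test]\label{lem:local}
Let $\psi(v)=\sum_{j=-\Lambda}^{\Lambda}(-1)^j\binom{2\Lambda}{\Lambda+j}|v-j|^p$. Then $|\psi(v)|\le2^{-\Lambda}$ for $|v|\ge5\Lambda$. There is also $c_p>0$, independent of $\Lambda$, such that $|\psi(v)-\psi(0)|\ge c_p$ for every nonzero integer $v$.
\end{lem}

The third lemma provides the polynomials that we will evaluate. Our slopes $w_i$ will be random primes. The ratios $\tau_i=|v_i|/w_i$ are then well spread, except that too many of them fall on integers. We need a polynomial that detects the smallest remaining ratios and also vanishes at those integers.

\begin{lem}[Filter]\label{lem:filter}
Let $\eps=\Lambda^{-6}$ and $J=\Lambda D\ge\Lambda^7$, with $D$ an integer. Let $B\ge1$ satisfy $BJ\le2k$, put $\omega=1/(\eps J)$, and let $J\le\rho\le(1+3\eps)J$. There is an explicit even polynomial $P$, with $\deg P\le D/20$ and $\|P\|\le2^{D/2}$, such that
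\begin{itemize}
 \item[(a)] $P(J/\tau)=0$ for every integer $\tau\in(J,\rho+2]$;
 \item[(b)] $|P(J/\tau)|\le2^{-4\Lambda}$ for every $\tau\ge\rho+2\omega$;
 \item[(c)] $|P(J/\tau)|\ge1$ for every $\tau\in(\rho,\rho+\omega]$ at distance at least $1/B$ from $\mathbb Z$.
\end{itemize}
\end{lem}

Lemmas \ref{lem:local} and \ref{lem:filter} are proved in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{thm:efficient}]
If $b<\Lambda^{40}$, use Lemma \ref{lem:trivial}. Otherwise $k\ge b^{3/2}\ge\Lambda^{60}$. Put $\eps=\Lambda^{-6}$ and $L_0=\Lambda^{54}$. Choose the $z_i$ independently and uniformly from the integers in $[-k/2,k/2]$. Then $|v_i|\le2k$, and $v_i$ takes any given value with probability at most $1/k$. We say that \emph{radius $L$ is decoded} if we know the set $\{i:|v_i|\le L\}$ and the values $v_i$ on it.

\paragraph{Decoding radius $L_0$.}
Make one probe with
\[
 \bfw=(1,\dots,1),\qquad I=\{j:|j|\le L_0+\Lambda\},\qquad h=\lceil60\Lambda n/k\rceil+\Lambda .
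\]
Its $\tO(1+n/k)$ queries lie in $G^n$. For each integer $a$ with $|a|\le L_0$, shift the coefficients of $\psi$ so that $\phi_i=\psi(v_i-a)$. These coefficients sum to zero, and their absolute values sum to $4^\Lambda$.

The expected number of $i$ with $|v_i-a|<5\Lambda$ is at most $10\Lambda n/k$. So there are at most $h$ of them, except with probability $2^{-\Lambda}$. Lemma \ref{lem:probe}, with $U=[n]$ and $\delta=2^{-\Lambda}$, then estimates every $\psi(v_i-a)$ to within $c_p/3$. By Lemma \ref{lem:local}, this decides whether $v_i=a$.

\paragraph{The queries of a stage.}
There is one stage for each $L=L_0(1+\eps)^t\le2k$, $t=0,1,\dots$. It passes from radius $L$ to radius $(1+\eps)L$. Set
\[
 D=\Bigl\lfloor\frac{\min\{b/3,L^{2/3}\}}{\Lambda}\Bigr\rfloor,\qquad
 J=\Lambda D,\qquad B=\frac LJ,\qquad\omega=\frac1{\eps J},\qquad
 h=\Bigl\lceil\frac{36\Lambda nL}{\eps^2J^2k}\Bigr\rceil+\Lambda .
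\]
Then $J\ge\Lambda^{35}$, $B^2\ge J$, and $B\ge L^{1/3}\ge\eps^{-3}$. Let $\mathcal P$ be the set of primes in $[(1-\eps)B,B]$. Since $\eps B\ge B^{2/3}$, Ingham's theorem gives $|\mathcal P|\ge\eps B/\Lambda$.

The stage consists of $\Lambda$ independent \emph{sweeps}. A sweep chooses $\bfw$ uniformly from $\mathcal P^n$ and makes one $(\bfw,\{0,\dots,D\},h)$-probe. Its queries lie in $G^n$, because $DB=L/\Lambda\le k/2$. Their number is
\[
 \tO(hD)=\tO\Bigl(J+\frac{nL}{Jk}\Bigr)
 =\tO\Bigl(b+\frac nb+\frac{nL^{1/3}}k\Bigr)=\tO(n/b),
\]
where the last step uses $b\le n^{1/2}$ and $b\le k^{2/3}$. There are $O(\Lambda/\eps)$ stages, so the total is also $\tO(n/b)$. No query depends on an answer.

\paragraph{The steps of a sweep.}
Suppose that radius $L$ is decoded, and put $\tau_i=|v_i|/w_i$. If $|v_i|>L$, then $\tau_i>J$. We process the thresholds $\rho=J,J+\omega,J+2\omega,\dots$ for as long as $\rho\le(1+3\eps)J$. Before the step at $\rho$, we know the set
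\[
 U_\rho=\{i:\ |v_i|>L,\text{ and either }\tau_i>\rho\text{ or }\tau_i\in\mathbb Z\}
\]
and all $v_i$ with $i\notin U_\rho$. This is true for $\rho=J$. To maintain it, we must find the \emph{targets}, the indices $i\in U_\rho$ with $\tau_i\in(\rho,\rho+\omega]\setminus\mathbb Z$, together with their values.

Call $i$ \emph{heavy} if $\tau_i\in(\rho,\rho+2\omega)\setminus\mathbb Z$. Distinct fractions with denominators at most $B$ differ by at least $B^{-2}$. This interval therefore contains at most $2\omega B^2+1\le3\omega B^2$ of them. Since $w_i$ is prime, a noninteger value of $\tau_i$ determines both $|v_i|$ and $w_i$. Hence
\[
 \Pr(i\text{ is heavy})\le\frac{6\omega B^2}{k|\mathcal P|}\le\frac{6\Lambda L}{\eps^2J^2k}.
\]
These events are independent for different $i$. So at most $h$ indices are heavy, except with probability $2^{-\Lambda}$.

\paragraph{Finding the targets.}
Take $P$ from Lemma \ref{lem:filter}. For $e=1,2$, apply Lemma \ref{lem:poly} to $u^eP(u)$. The resulting coefficients sum to zero, and their absolute values sum to at most $2^{J+D/2}\le2^{2b/3}$. Let $\phi_i^{(e)}$ be the corresponding quantities in Lemma \ref{lem:probe}. For $i\in U_\rho$, put $u_i=Jw_i/v_i=\pm J/\tau_i$. By \eqref{eq:poly},
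\[
 \bigl|\phi_i^{(e)}-|v_i|^pu_i^eP(u_i)\bigr|\le2^{-D/2}(2k)^p\le2^{-4\Lambda}.
\]
If $i\in U_\rho$ is not heavy, then (a) or (b) applies to $\tau_i$, so $|\phi_i^{(e)}|\le2^{-3\Lambda}$. Lemma \ref{lem:probe}, with $\delta=2^{-3\Lambda}$, thus gives estimates $\hat\phi_i^{(e)}$ satisfying
\[
 \bigl|\hat\phi_i^{(e)}-|v_i|^pu_i^eP(u_i)\bigr|\le2^{-2\Lambda}\qquad(i\in U_\rho,\ e=1,2).
\]
Note that $Jw_iu_i=v_iu_i^2$. So whenever $|\hat\phi_i^{(2)}|\ge1/8$, we have
\[
 \Bigl|Jw_i\frac{\hat\phi_i^{(1)}}{\hat\phi_i^{(2)}}-v_i\Bigr|
 \le8(Jw_i+|v_i|)2^{-2\Lambda}<\frac12,
\]
and rounding gives $v_i$.

For a target, $\tau_i$ is at distance at least $1/w_i\ge1/B$ from $\mathbb Z$, and $|u_i|\ge1/2$. By (c), $|v_i|^pu_i^2|P(u_i)|\ge1/4$, so $|\hat\phi_i^{(2)}|\ge1/8$. We thus obtain correct values for a set of indices that includes all targets. The values tell us which of these indices are targets, and the step is complete.

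\paragraph{Completing the stage.}
Suppose that $L<|v_i|\le(1+\eps)L$. Then $\tau_i\le\frac{1+\eps}{1-\eps}J\le(1+3\eps)J$, so a sweep finds $v_i$ unless $w_i$ divides $v_i$. This has probability at most $\log(2k)/|\mathcal P|\le1/2$. All $\Lambda$ sweeps miss $i$ with probability at most $2^{-\Lambda}$. If no such $i$ is missed, radius $(1+\eps)L$ is decoded. After the last stage we know $\bfy$.

\paragraph{Failure probability and running time.}
The sets $U_\rho$ and the heavy indices are defined in terms of $\bfy,\bfz,\bfw$ alone. They do not depend on the random maps or on the adversary. The probability bounds above therefore hold without conditioning on the success of earlier steps. There are $(2nk)^{O(1)}$ failure events, with an absolute exponent, and each has probability at most $n2^{-\Lambda}$. Their union has probability at most $1/(6n)$.

A sweep has at most $b^2\le n$ steps. Each step evaluates explicit formulas to a number of bits polynomial in $b$ and $\Lambda$. We abort if a decoded value is out of range. Random integers and primes are sampled by rejection, with a polynomial cutoff that adds at most $1/(6n)$ to the failure probability. The running time is thus polynomial in $n$ and $\log k$.
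\end{proof}

\subsection{One list of queries for all hidden vectors}\label{sec:random}
If we do not ask for efficient decoding, we can extend the range of $b$ and remove the possibility of error.

\begin{thm}[Deterministic recovery]\label{thm:random}
Let $p>0$ be a noninteger and let $3\Lambda\le b\le\min\{n,k\}^{2/3}$. There is a list of $\tO(n/b)$ queries whose answers at precision $b$ determine every $\bfy\in G^n$.
\end{thm}

For a list $\Gamma$ of reals, let $\Span\Gamma$ be the set of its linear combinations with coefficients in $\{-1,0,1\}$. The main step is to show that no short list accounts for nearly all values of $|x-a|^p-|x-a'|^p$. As in the Thue--Siegel method, we produce a relation by the pigeonhole principle and then show analytically that it cannot hold.

\begin{lem}[Escaping a span]\label{lem:escape}
Let $B\ge1$ be an integer with $\Lambda^{10}B^3\le k$, and put $\eta_B=2^{-2\Lambda^8B^2}$. Let $a,a'\in G$ be distinct and let $F(x)=|x-a|^p-|x-a'|^p$. For every list $\Gamma$ of at most $B^2$ reals, the set
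\[
 E=\{x\in G:\ \operatorname{dist}(F(x),\Span\Gamma)>\eta_B\}
\]
has at least $|G|/(\Lambda^8B)$ elements.
\end{lem}
\begin{proof}
Suppose not. Set
\[
 D=\Lambda^7B^2,\qquad J=\Lambda D,\qquad L=BJ=\Lambda^8B^3,\qquad N=BL,\qquad
 w_0=\lfloor k/(8J)\rfloor\ge\Lambda B .
\]
There is an interval $W\subseteq[-k,k]$ of length $k/3$ whose points are all at distance at least $k/4$ from $a$ and $a'$. Choose $z_0$ uniformly from the $\lceil k/4\rceil$ smallest integers of $W$.

A \emph{progression} is a pair $t=(z,w)$ with $z\in z_0+[L]$ and $w\in w_0+[B]$. Its terms are $x_{t,j}=z+jw$ for $0\le j\le D$. There are $N\le k^2$ progressions, and each has $k/8\le Jw\le k/4$. All their terms lie in $W$, since $L\le k/\Lambda^2$ and $Dw\le k/(4\Lambda)$. Put
\[
 v_t=a-z,\qquad v_t'=a'-z,\qquad u_t=Jw/v_t,\qquad u_t'=Jw/v_t' .
\]
Then $k/4\le|v_t|,|v_t'|\le2k$ and $|u_t|,|u_t'|\le1$. The sign of $u_t-u_t'=Jw(a'-a)/(v_tv_t')$ does not depend on $t$. Exchanging $a$ and $a'$ does not change $E$, so we may assume that
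\begin{equation}\label{eq:order}
 u_t-u_t'\ge1/(32k)\qquad\text{for all }t.
\end{equation}
For any two progressions $t=(z,w)$ and $\tilde t=(\tilde z,\tilde w)$,
\begin{equation}\label{eq:cluster}
 |u_t-u_{\tilde t}|\le\frac{J|w-\tilde w|+|u_{\tilde t}|\,|z-\tilde z|}{|v_t|}\le\nu:=\frac{8L}k,
\end{equation}
and likewise $|u_t'-u_{\tilde t}'|\le\nu$.

\paragraph{Most progressions are isolated.}
Call $t=(z,w)$ \emph{isolated} if $v_t\tilde w/w$ is at distance at least $1/(64B)$ from $\mathbb Z$ for every $\tilde w\in w_0+[B]$ other than $w$. If $t$ is isolated and $\tilde t\ne t$, then
\begin{equation}\label{eq:separated}
 |u_t-u_{\tilde t}|=\frac{Jw}{|v_tv_{\tilde t}|}\,\Bigl|v_{\tilde t}-\frac{v_t\tilde w}{w}\Bigr|
 \ge\sigma:=\frac1{2^{11}Bk}.
\end{equation}
This includes the case $\tilde w=w$, in which $|v_{\tilde t}-v_t|\ge1$.

Fix $z-z_0$ and $w\ne\tilde w$. Over the choice of $z_0$, each residue of $v_t$ modulo $w$ has probability at most $2/w$. For a uniform residue, $v_t\tilde w/w$ is uniform modulo $1$ on the multiples of $\gcd(w,\tilde w)/w$. So $\tilde w$ violates the condition with probability at most $1/(16B)+2\gcd(w,\tilde w)/w_0$. Counting pairs of multiples of each $g\le B$ gives
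\[
 \sum_{w\ne\tilde w}\gcd(w,\tilde w)\le\sum_{g\le B}g\cdot\frac{2B}g\cdot\frac Bg\le2B^2(1+\ln B).
\]
The expected fraction of progressions that are not isolated is thus at most $1/16+4B(1+\ln B)/w_0\le1/8$. With probability at least $3/4$, at least $N/2$ progressions are isolated.

\paragraph{A relation.}
For each $j$, all the terms $x_{t,j}$ lie in $z_0+jw_0+[2L]$. Let $e_j$ be the number of points of $E$ in this set. Its expectation is at most $2L|E|/(k/4)\le24B^2$. So $\sum_je_j\le48(D+1)B^2$ with probability at least $1/2$. Fix a value of $z_0$ for which this holds and at least $N/2$ progressions are isolated.

For each $x\in G\setminus E$, fix a combination of $\Gamma$ with coefficients in $\{-1,0,1\}$ that is within $\eta_B$ of $F(x)$. The \emph{signature} of a set $S$ of isolated progressions records, for each $j$,
\begin{itemize}
 \item the sum of the coefficient vectors of the terms $x_{t,j}\notin E$ with $t\in S$, and
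 \item for each of the $e_j$ points of $E$ counted above, the number of $t\in S$ for which $x_{t,j}$ is that point.
\end{itemize}
A signature consists of at most $49(D+1)B^2\le98N/\Lambda$ integers in $[-N,N]$. So there are at most $(2N+1)^{98N/\Lambda}<2^{N/2}$ signatures, and two different sets share one. The difference of their indicator vectors is a nonzero vector $(c_t)$, with entries in $\{-1,0,1\}$ and supported on isolated progressions, such that
\begin{equation}\label{eq:relation}
 \Bigl|\sum_tc_tF(x_{t,j})\Bigr|\le N\eta_B\qquad(0\le j\le D).
\end{equation}

\paragraph{The relation is impossible.}
Call the numbers $u_t,u_t'$ with $c_t\ne0$ the \emph{nodes}, counted with multiplicity. Let $u^+$ be the largest node and $u^-$ the smallest. By \eqref{eq:order}, $u^+$ is of the form $u_{t^*}$ and $u^-$ is of the form $u_t'$. By \eqref{eq:order} and \eqref{eq:separated}, every node other than $u_{t^*}$ is at most $u^+-\sigma$. By \eqref{eq:cluster}, every node is within $\nu$ of $u^+$ or of $u^-$. Put
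\[
 \Delta=u^+-u^-+\nu,\qquad Q(u)=\frac{(u^+-u)(u-u^-+\nu)}{2\nu\Delta},\qquad
 \gamma=\frac\sigma{4\nu}=\frac1{2^{16}N}.
\]
The two factors in the numerator of $Q$ sum to $\Delta$. At any node other than $u_{t^*}$, the smaller factor lies in $[\sigma,2\nu]$ and the larger in $[\Delta/2,\Delta]$. Hence $\gamma\le Q\le1$ at these nodes, while $Q(u^+)=0$. Let
\[
 d=\bigl\lceil(\Lambda+1)/\sqrt\gamma\,\bigr\rceil=O(D/\Lambda^2),\qquad
 P(u)=\frac{T_d(1+\gamma-Q(u))}{T_d(1+\gamma)} .
\]
Then $P(u^+)=1$, and \eqref{eq:cheb} gives $|P|\le2^{-\Lambda}$ at all other nodes. We have $\deg P=2d\le D/2$. Since $\|Q\|\le3/\nu^2\le k^2$, we also have $\|P\|\le(3k^2+6)^d\le2^{\Lambda d}\le2^{D/2}$.

Take the coefficients $\lambda_j$ of Lemma \ref{lem:poly} for $P$, and let $X=\sum_j\lambda_j\sum_tc_tF(x_{t,j})$. For $t=(z,w)$ we have $F(x_{t,j})=|v_t-jw|^p-|v_t'-jw|^p$. So \eqref{eq:poly} gives
\[
 |X|\ge|v_{t^*}|^p-2N(2k)^p\bigl(2^{-\Lambda}+2^{-D/2}\bigr)\ge\tfrac12 .
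\]
But $\eta_B=2^{-2J}$, so \eqref{eq:relation} gives $|X|\le2^{J+D/2}N2^{-2J}<\frac12$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
If $b<\Lambda^{10}$, use Lemma \ref{lem:trivial}. Otherwise let $B_0=\lfloor(b/\Lambda^9)^{1/2}\rfloor\ge1$. Lemma \ref{lem:escape} applies to every $B\in[B_0]$, and for these values $\eta_B/2\ge2^{\Lambda-b+1}$. Say that $\bfx$ \emph{separates} $\bfy$ and $\bfy'$ if $|f_\bfy(\bfx)-f_{\bfy'}(\bfx)|>2^{\Lambda-b+1}$. By \eqref{eq:precision}, it suffices to find a list of queries that separates all pairs.

\paragraph{One pair and one query.}
Let $\bfy$ and $\bfy'$ differ in $m\ge1$ coordinates. We claim that a uniformly random $\bfx\in G^n$ satisfies
\begin{equation}\label{eq:pair}
 \Pr(\bfx\text{ does not separate }\bfy\text{ and }\bfy')\le2^{-\min\{b,m^{2/3}\}/\Lambda^{15}}.
\end{equation}
Write $f_\bfy(\bfx)-f_{\bfy'}(\bfx)=\sum_iF_i(x_i)$, where $F_i(x)=|x-y_i|^p-|x-y_i'|^p$. To generate $x_i$, draw independent uniform candidates $x_i^0,x_i^1\in G$ and choose between them by a fair coin.

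Fix $B\in[B_0]$. We reveal the candidates of the $m$ differing coordinates one coordinate at a time, and build a list $\Gamma$ that is initially empty. While $|\Gamma|<B^2$, we append $F_i(x_i^1)-F_i(x_i^0)$ if its distance from $\Span\Gamma$ exceeds $\eta_B$. Apply Lemma \ref{lem:escape} to $\Gamma$ with $F_i(x_i^0)$ added. It shows that each attempt succeeds with conditional probability at least $1/(\Lambda^8B)$.

Any two different subsets of the final list have sums more than $\eta_B$ apart, as one sees from the last element on which they differ. Now fix all candidates, and all coins other than those of the coordinates in $\Gamma$. At most one of the $2^{|\Gamma|}$ outcomes of the remaining coins gives $|\sum_iF_i(x_i)|\le\eta_B/2$. The probability in \eqref{eq:pair} is therefore at most $\mathbb E\,2^{-|\Gamma|}$.

If $m\ge8\Lambda^8$, take $B=\min\{B_0,\lfloor(m/(8\Lambda^8))^{1/3}\rfloor\}$. Then $m/(\Lambda^8B)\ge8B^2$. Comparison with a binomial variable shows that $|\Gamma|=B^2$ except with probability $e^{-B^2}$. Thus $\mathbb E\,2^{-|\Gamma|}\le e^{-B^2}+2^{-B^2}\le0.9^{B^2}$. Since $B^2\ge\min\{b,m^{2/3}\}/(4\Lambda^9)$, this gives \eqref{eq:pair}.

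If $m<8\Lambda^8$, take $B=1$. The first attempt alone gives $\mathbb E\,2^{-|\Gamma|}\le1-\Lambda^{-8}/2$. Since $m^{2/3}\le\Lambda^6$, we again obtain \eqref{eq:pair}.

\paragraph{All pairs.}
Because $m\le n$ and $b\le n^{2/3}$, we have $\min\{b,m^{2/3}\}\ge mb/n$. Take $\lceil2\Lambda^{16}n/b\rceil$ independent uniform queries. By \eqref{eq:pair}, they all fail to separate the given pair with probability at most $2^{-2\Lambda m}$.

The function $f_\bfy-f_{\bfy'}$ depends only on the differing coordinates and the values there. So it has at most $(n(2k+1)^2)^m\le2^{\Lambda m}$ possibilities. Some pair is left unseparated with probability at most $\sum_{m\ge1}2^{-\Lambda m}<1$.
\end{proof}

\subsection{Applications}
An exact answer has every precision, so we may take $b$ as large as each theorem allows.

\begin{cor}[Exact answers]\label{cor:exact}
Let $p>0$ be a noninteger. For all $n,k\ge1$, there are $\tO(n^{1/3}+n/k^{2/3})$ nonadaptive queries whose exact answers determine every $\bfy\in G^n$. There is also a randomized nonadaptive polynomial time algorithm that recovers each $\bfy$, with probability at least $1-1/(3n)$, from $\tO(n^{1/2}+n/k^{2/3})$ exact answers.
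\end{cor}
\begin{proof}
Take $b=\min\{n,k\}^{2/3}$ in Theorem \ref{thm:random} and $b=\min\{n^{1/2},k^{2/3}\}$ in Theorem \ref{thm:efficient}. If this value of $b$ is below $3\Lambda$, use Lemma \ref{lem:trivial} instead.
\end{proof}

Together with the bounds of \cite{FWY19} for integer $p$ and $p=\infty$, this identifies the exponents for which the game needs linearly many queries.

\begin{cor}[Dichotomy]\label{cor:dichotomy}
Fix $1\le p\le\infty$ and $0<\alpha\le1$, and let $n^\alpha\le k\le n^{1/\alpha}$. With exact answers, the query complexity is $\Theta(n)$ if $p$ is an integer or $\infty$, and $\tO(n^{1-2\alpha/3})$ otherwise.
\end{cor}

\section{Lower Bounds}\label{sec:lb}
The lower bounds follow by counting answers, as in \cite{FWY19}. Let $r_p(K)$ be the largest size of a subset of $\{1^p,\dots,K^p\}$ whose subset sums are all distinct.

\begin{thm}[Counting bounds]\label{thm:lb}
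Suppose that an adaptive randomized algorithm makes $s$ queries and recovers each $\bfy\in G^n$ with probability at least $2/3$.
\begin{itemize}
 \item[(i)] If it works with answers of precision $b\ge3\Lambda$, then $s\ge\dfrac{n\log(2k+1)-1}{2b}$.
 \item[(ii)] If it works with exact answers, then $s\ge\dfrac{n\log(2k+1)-1}{r_p(2k)\log(2n+1)}$.
\end{itemize}
\end{thm}
\begin{proof}
Suppose that the answers come from a fixed set of $M$ values. Once its coins are fixed, the algorithm has at most $M^s$ possible outputs. It thus finds a uniformly random $\bfy$ with probability at most $M^s/(2k+1)^n$. Hence $s\log M\ge n\log(2k+1)-1$.

For (i), let the adversary round each nonzero distance down to a power of $1+2^{-b}$. These distances lie in $[1,2kn^{1/p}]$, so $M\le2+2^b\log(2kn^{1/p})\le4^b$.

For (ii), let $\Gamma$ be a subset attaining $r_p(2k)$. By maximality, $j^p\in\Span\Gamma$ for all $0\le j\le2k$. So $f_\bfy(\bfx)$ is a combination of $\Gamma$ with integer coefficients in $[-n,n]$, and $M\le(2n+1)^{r_p(2k)}$.
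\end{proof}

Part (i) and Theorem \ref{thm:random} give our main result.

\begin{cor}[Precision versus queries]\label{cor:tradeoff}
Let $p>0$ be a noninteger and let $3\Lambda\le b\le\min\{n,k\}^{2/3}$. The query complexity of Mastermind with $\ell_p$ distances at precision $b$ is $\tTheta(n/b)$. This holds for deterministic and randomized algorithms, adaptive or not.
\end{cor}

Part (ii) turns our upper bound into a statement about the numbers $j^p$.

\begin{cor}[Distinct subset sums]\label{cor:sums}
For every noninteger $p>0$ and all sufficiently large $K$, we have $r_p(K)\ge K^{2/3}/(\log K)^{O(1)}$.
\end{cor}
\begin{proof}
Take $n=k=\lfloor K/2\rfloor$. By Corollary \ref{cor:exact}, $s=\tO(k^{1/3})$ exact queries suffice. Theorem \ref{thm:lb}(ii) then gives $r_p(K)\ge r_p(2k)\ge(k-1)/s$.
\end{proof}

For integer $p$, in contrast, the subset sums are integers of size at most $K^{p+1}$, so $r_p(K)=O(\log K)$.

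\paragraph{The remaining gap.}
Since $r_p(2k)\le2k$, Theorem \ref{thm:lb}(ii) shows that $\tOmega(n/k)$ exact queries are necessary. For $k\le n$, our bounds therefore place the complexity with exact answers between $\tOmega(n/k)$ and $\tO(n/k^{2/3})$. We do not know whether the exponent $2/3$ can be raised for every noninteger $p$. By the proof of Corollary \ref{cor:sums}, doing so would raise the exponent in that corollary as well.

\appendix
\section{Computations for Theorem \ref{thm:efficient}}\label{app}

\paragraph{The local test.}
\begin{proof}[Proof of Lemma \ref{lem:local}]
Up to sign, $\psi$ is the central difference of order $2\Lambda$ of $|x|^p$. Let $|v|\ge5\Lambda$. By the mean value theorem for differences, there is $\zeta\ge4\Lambda$ with
\[
 |\psi(v)|=|p(p-1)\cdots(p-2\Lambda+1)|\,\zeta^{p-2\Lambda}
 \le(2\Lambda)^{2\Lambda}(4\Lambda)^{p-2\Lambda}=(4\Lambda)^p4^{-\Lambda}\le2^{-\Lambda}.
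\]

For the second claim, let $H$ be the sum of the terms of degree less than $p$ in the Taylor series of the cosine. The integral
\[
 \kappa=\int_0^\infty(\cos t-H(t))\,t^{-p-1}\,dt
\]
converges absolutely, since $p$ is not an even integer. It is nonzero, since a Taylor remainder of the cosine does not change sign. By scaling,
\[
 \kappa|x|^p=\int_0^\infty(\cos xt-H(xt))\,t^{-p-1}\,dt\qquad(x\in\mathbb R).
\]
The difference operator that defines $\psi$ annihilates $x\mapsto H(xt)$ and multiplies $x\mapsto\cos xt$ by $(2-2\cos t)^\Lambda$. Hence
\[
 \kappa\,(\psi(0)-\psi(v))=\int_0^\infty(2-2\cos t)^\Lambda(1-\cos vt)\,t^{-p-1}\,dt .
\]
The integrand is nonnegative. On $[\pi/2,3\pi/2]$ we have $2-2\cos t\ge1$. For $|v|\ge1$, the integral of $1-\cos vt$ over this interval is at least $\pi-2>1$. So we may take $c_p=(3\pi/2)^{-p-1}/|\kappa|$.
\end{proof}

\paragraph{The filter.}
\begin{proof}[Proof of Lemma \ref{lem:filter}]
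Write $u=J/\tau$, and note that $\omega\le1$ and $\rho+2\le2J$. We multiply three kinds of even polynomials.

The first kind separates small ratios from large ones. Let $d$ be the least even integer with $d\ge6\Lambda\sqrt{2J/\omega}$, and put
\[
 V(u)=T_d\bigl((\rho+2\omega)u/J\bigr).
\]
For $\tau\ge\rho+2\omega$ we have $|V(u)|\le1$. For $0<\tau\le\rho+\omega$, the argument of $T_d$ is at least $1+\omega/(2J)$, so $V(u)\ge2^{6\Lambda-1}$ by \eqref{eq:cheb}. The degree is $O(\Lambda J\sqrt\eps)$.

The second kind removes the integers well below $\rho$. For each integer $m\in(J,\rho-1]$, let $d_m$ be the least even integer with $d_m\ge\Lambda\sqrt{2J/(\rho-m)}$, and put
\[
 E_m(u)=1-\frac{T_{d_m}(\rho u/J)}{T_{d_m}(\rho/m)} .
\]
This vanishes at $\tau=m$. Since $\rho/m\ge1+(\rho-m)/(2J)$, the denominator is at least $2^{\Lambda-1}$. So $|E_m(u)-1|\le2^{1-\Lambda}$ for $\tau\ge\rho$. There are at most $3\eps J\le k$ of these factors, so their product lies in $[1/2,2]$ for $\tau\ge\rho$. Their total degree is
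\[
 O\Bigl(\Lambda\sqrt J\sum_{1\le i\le3\eps J}i^{-1/2}\Bigr)=O(\Lambda J\sqrt\eps).
\]

The third kind removes the three integers $m\in(\rho-1,\rho+2]$. For these, put
\[
 E_m(u)=1-(mu/J)^2=1-m^2/\tau^2 .
\]
This vanishes at $\tau=m$ and has absolute value at most $1$ for $\tau\ge\rho$. For $\tau$ as in (c),
\[
 |E_m(u)|\ge|\tau-m|/\tau\ge1/(2BJ)\ge1/(4k).
\]

Now let $P=2^{-4\Lambda-1}V\prod_mE_m$, with the product taken over the factors of the second and third kinds. Properties (a) and (b) follow directly. For (c),
\[
 |P(u)|\ge2^{-4\Lambda-1}\cdot2^{6\Lambda-1}\cdot\tfrac12\cdot(4k)^{-3}\ge1 .
\]
The degree of $P$ is $O(\Lambda J\sqrt\eps)=O(D/\Lambda)$, which is at most $D/20$. By \eqref{eq:cheb}, each factor of degree $e$ has norm at most $1+6^e\le7^e$. Hence $\|P\|\le7^{D/20}\le2^{D/2}$.
\end{proof}

\end{document}
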